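# Worst-Case Complexity of the Dichotomous Coordinate-Descent Iterations in Recursive Total Least-Squares Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—The DCD-RTLS algorithm replaces each of its linear solves with at most $N$ dichotomous coordinate-descent (DCD) updates, and its analysis presumes that $N$ is large enough. We determine how large $N$ must be in the worst case. Consider symmetric systems of order $L$ whose matrix is within a fixed $\varepsilon<1/2$ of the identity in the row-sum norm and whose coefficients have $B$ fractional bits. With $k=\min\{L,B\}$, the worst-case number of updates spent on one bit of the solution is at least $2^{k-o(k)}$ and at most $14L2^k$. The lower bound rests on a quadratic function of $k$ binary variables on which every sequence of improving bit flips from the origin takes $2^{k-o(k)}$ steps to reach a local maximum. This exponent is optimal. We also construct deterministic data on which DCD-RTLS remains about as inaccurate as the zero vector for exponentially many samples, while exact RTLS is accurate. Doubling the DCD threshold reduces the cost to $4L\kappa^2$ updates per bit, where $\kappa$ is the condition number.

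## I. INTRODUCTION

Adaptive filters of the least-squares and total least-squares families solve a system of linear equations at every time instant. The dichotomous coordinate-descent (DCD) iterations [1] do this with additions and bit-shifts alone. They have been built into affine projection [2], recursive least-squares [3], and recursive total least-squares (RTLS) [4] algorithms. The cost of these algorithms is stated in terms of a design parameter $N$, the number of DCD updates allowed per system.

Arablouei, Doğançay, and Werner [4] analyze their DCD-RTLS algorithm on the assumption that the design parameters make the DCD solutions accurate. In their simulations, $N=1$ suffices. It is natural to ask which $N$ *guarantees* the assumption. The DCD iterations converge [1], and one would expect a small multiple of the system order $L$ to suffice when the matrix is almost the identity. We know of no earlier determination of this number.

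In this paper, we show that the answer for such matrices is $2^{L-o(L)}$, provided that the coefficients may have $L$ fractional bits. The DCD test accepts steps of almost twice the optimal length. The iterate can therefore jump among the vertices of a cube centered near the solution, where it behaves as a sequential Hopfield network.

Such networks are known to have exponentially long transients. Haken and Luby [5] proved this for the steepest rule, and Schäffer and Yannakakis [6] proved it for all rules simultaneously. On $k$ bits, Goles and Martínez [7] obtain $2^{k/6}$ steps for sequential updating and $2^{k/3}$ for synchronous updating. Kaznatcheev and Vazquez Alferez [8] obtain $7(2^{k/6}-1)$ steepest steps on a very sparse network. The simulation in [9] of asymmetric networks by symmetric ones increases the size linearly. Spending several bits on each doubling of the length leaves the base of the exponential below two. Base two is attainable for unrestricted functions by means of snake-in-the-box codes [10], but we are not aware of a quadratic function that approaches it.

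We construct such a function. Almost all of its bits are digits of a counter, and they share one small controller. We borrow the encoding of states by single ones, and of intermediate states by pairs of ones, from [11]. The bounded running sums that keep the controller small come from dc-free coding [12].

We then prove an upper bound with the same exponent, show that a larger threshold removes the exponential behavior, and transfer the lower bound to DCD-RTLS. All lower bounds concern the worst case and large $L$. They do not contradict the results of [4] for random data.

## II. SIGNAL AND SYSTEM MODEL

Let $\tilde{\mathbf x}_n\in\mathbb R^L$ and $\tilde y_n\in\mathbb R$ be the observed input and output of the system $y_n=\mathbf x_n^T\mathbf h$. For a forgetting factor $0<\lambda\le1$, define

$$\boldsymbol\Phi_n=\lambda\boldsymbol\Phi_{n-1}+\tilde{\mathbf x}_n\tilde{\mathbf x}_n^T,\qquad \mathbf z_n=\lambda\mathbf z_{n-1}+\tilde y_n\tilde{\mathbf x}_n,\qquad \tau_n=\lambda\tau_{n-1}+\tilde y_n^2,$$

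with $\boldsymbol\Phi_0=\delta\mathbf I$, $\delta>0$, $\mathbf z_0=\mathbf 0$, and $\tau_0=0$.

The DCD iterations are applied to systems $\boldsymbol\Phi\mathbf d=\mathbf p$ with $\boldsymbol\Phi$ symmetric positive-definite. We denote the solution by $\mathbf d^*$, the residual by $\mathbf r=\mathbf p-\boldsymbol\Phi\mathbf d$, and the cost by

$$J(\mathbf d)=\tfrac12\mathbf d^T\boldsymbol\Phi\mathbf d-\mathbf p^T\mathbf d.$$

Arithmetic is exact throughout. We use the following assumptions:

A1: $\|\boldsymbol\Phi-\mathbf I\|_\infty\le\varepsilon$ for a fixed $0<\varepsilon<1/2$, where $\|\cdot\|_\infty$ is the maximum absolute row sum.

A2: $\|\mathbf d^*\|_\infty\le H$, where $H$ is the amplitude parameter of the solver.

A3: The entries of $\boldsymbol\Phi$ and $2\mathbf p/H$ are integer multiples of $2^{-B}$. The value $B=\infty$ imposes no restriction.

The solver is unaffected by a common scaling of $\boldsymbol\Phi$ and $\mathbf p$, so A1 describes nearly white input of any power.

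## III. ALGORITHM DESCRIPTION

### A. Recursive Total Least-Squares

Let $\gamma>0$ be the ratio of the output and input noise variances. The weight update [4, eq. (15)] can be arranged as

$$\mathbf w_n=\mathbf m_{1,n}+\frac{\tau_n-\mathbf z_n^T\mathbf m_{1,n}}{\gamma+\mathbf z_n^T\mathbf m_{2,n}}\,\mathbf m_{2,n}.\tag{1}$$

Exact RTLS takes $\mathbf m_{1,n}=\boldsymbol\Phi_n^{-1}\mathbf z_n$ and $\mathbf m_{2,n}=\boldsymbol\Phi_n^{-1}\mathbf w_{n-1}$. DCD-RTLS takes $\mathbf m_{i,n}=\mathbf m_{i,n-1}+\mathbf d_{i,n}$, where $\mathbf d_{i,n}$ is the DCD output for the matrix $\boldsymbol\Phi_n$ and the right-hand sides

$$\mathbf p_{1,n}=\mathbf z_n-\boldsymbol\Phi_n\mathbf m_{1,n-1},\qquad \mathbf p_{2,n}=\mathbf w_{n-1}-\boldsymbol\Phi_n\mathbf m_{2,n-1}.\tag{2}$$

All vectors are initially zero.

### B. The DCD Iterations

Table I restates the solver of [3], [4]. Here, $\phi_{l,l}$ is the $l$th diagonal entry of $\boldsymbol\Phi$ and $\boldsymbol\phi_l$ is its $l$th column.

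**TABLE I. The DCD algorithm**

| Line | Operation |
|---|---|
| 1 | Set $\mathbf d=\mathbf 0$, $\mathbf r=\mathbf p$, $m=1$, $\alpha=H/2$. Repeat lines 2–5 at most $N$ times. |
| 2 | Choose $l$ that maximizes $\lvert r_l\rvert$. |
| 3 | While $\lvert r_l\rvert\le\frac12\alpha\phi_{l,l}$ and $m\le M$, increment $m$ and halve $\alpha$. |
| 4 | If $m>M$, stop. |
| 5 | Add $\operatorname{sign}\{r_l\}\alpha$ to $d_l$ and subtract $\operatorname{sign}\{r_l\}\alpha\boldsymbol\phi_l$ from $\mathbf r$. |

An *update* is an execution of line 5. The updates with $\alpha=H2^{-m}$ form *stage* $m$, which resolves the $m$th bit of the solution. Each update lowers $J$ by

$$\alpha\left(|r_l|-\tfrac12\alpha\phi_{l,l}\right)>0.\tag{3}$$

## IV. COMPUTATIONAL COMPLEXITY

**Theorem 1.** *Let $k=\min\{L,B\}$ and let $N$ be unlimited.*

*(a) Under A1–A3, every stage has at most $14L2^k$ updates.*

*(b) For $k$ sufficiently large in terms of $\varepsilon$, there is a system satisfying A1–A3 whose first stage has at least*

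$$T(k)=2^{\,k-O(k(\log\log k)^2/\log k)}$$

*updates. Every iterate of that stage satisfies*

$$|d_l-d_l^*|\ge(1-\varepsilon)|d_l^*|>0\quad\text{for all }l.\tag{4}$$

Thus, for fixed $M$ and $B\ge L$, the smallest $N$ that always lets the solver finish is $2^{L-o(L)}$. By (4), a budget of $T(L)$ updates cannot even guarantee a noticeable improvement over the zero vector.

### A. Upper Bound

Let $\mathbf e=\mathbf d^*-\mathbf d$, so that $\mathbf r=\boldsymbol\Phi\mathbf e$. By A1,

$$\|\mathbf r-\mathbf e\|_\infty\le\varepsilon\|\mathbf e\|_\infty,\qquad \|\mathbf r\|_\infty\ge(1-\varepsilon)\|\mathbf e\|_\infty.\tag{5}$$

At the start of the first stage, A2 gives $\|\mathbf e\|_\infty\le2\alpha$. A later stage starts after the step $2\alpha$ has been rejected, so $\|\mathbf r\|_\infty\le(1+\varepsilon)\alpha$. In both cases, $\|\mathbf e\|_\infty<3\alpha$.

For the coordinate being updated, (5) and $\varepsilon<1/2$ give $|r_l|>|r_l-e_l|$. Hence, $e_l$ is nonzero and has the sign of $r_l$.

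Call the update *long* if $|e_l|\ge\alpha$. A long update reduces $|e_l|$ by $\alpha$. Once $|e_l|<\alpha$, the entry $d_l$ can only alternate between two values, both within $\alpha$ of $d_l^*$. A stage therefore has at most $2L$ long updates. They split it into at most $2L+1$ stretches, each confined to at most $2^L$ points. No point is repeated, by (3). The stage thus has fewer than $(2L+1)2^L$ updates.

If $B$ is finite, the entries of $\mathbf r/\alpha$ are multiples of $2^{-B}$, so the decrease (3) is at least $\alpha^22^{-B-1}$. At the start of the stage,

$$J(\mathbf d)-J(\mathbf d^*)=\tfrac12\mathbf e^T\boldsymbol\Phi\mathbf e\le\tfrac{27}{4}L\alpha^2.$$

The stage thus has at most $14L2^B$ updates. The two bounds prove Theorem 1(a). ∎

### B. Lower Bound

An *ascent* of a function $f$ on $\{0,1\}^k$ is a sequence of single-bit flips that each strictly increase $f$ and that ends where no such flip exists. We prove the following in Section V.

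**Theorem 2.** *For every sufficiently large $k$, there is an integer-valued quadratic $f$ on $\{0,1\}^k$, with $|f|\le2^{k-\sqrt k}$, for which every ascent from $\mathbf 0$ has at least $T(k)$ flips.*

Every ascent has fewer than $2^k$ flips, so the exponent is optimal to first order.

To deduce Theorem 1(b), scale $\mathbf p$ and $H$ together so that $H=2$. If $L>k$, append $L-k$ variables with linear coefficient $-1$. No ascent from $\mathbf 0$ flips them. Write

$$f(\mathbf d)=f(\mathbf 0)+\mathbf c^T\mathbf d+\tfrac12\mathbf d^T\mathbf C\mathbf d,$$

where $\mathbf C$ is symmetric with zero diagonal. The entries of $\mathbf c$ and $\mathbf C$ are first and second differences of $f$. They are therefore integers, and

$$\nu:=2^{-k}\max_l\Big(|c_l|+\sum_i|C_{l,i}|\Big)\le4k2^{-\sqrt k}.$$

Take $k$ so large that $\nu\le\varepsilon/5$, and define

$$\boldsymbol\Phi=\mathbf I-2^{-k}\mathbf C,\qquad \mathbf p=\tfrac12\mathbf 1+2^{-k}\mathbf c.\tag{6}$$

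Then A1 and A3 hold. Since $\|\mathbf p-\frac12\boldsymbol\Phi\mathbf 1\|_\infty\le\nu$, we have

$$\|\mathbf d^*-\tfrac12\mathbf 1\|_\infty\le\nu/(1-\nu)\le\varepsilon/4.$$

This gives A2, and it gives (4) at every $\mathbf d\in\{0,1\}^L$.

At such a point, flipping bit $l$ changes $f$ by $\Delta_l=(1-2d_l)(\mathbf c+\mathbf C\mathbf d)_l$, and

$$r_l=(1-2d_l)\left(\tfrac12+2^{-k}\Delta_l\right),\qquad |2^{-k}\Delta_l|\le\nu<\tfrac12.\tag{7}$$

Hence, line 2 selects a coordinate with the largest $\Delta_l$. With $\alpha=1$, line 3 keeps the step exactly when $\Delta_l>0$, and line 5 then flips bit $l$. The first stage is therefore an ascent from $\mathbf 0$, which proves Theorem 1(b). ∎

Because Theorem 2 covers all ascents, the same system defeats cyclic DCD. Indeed, it defeats any selection rule that keeps the step while some coordinate passes the test.

### C. A Larger Threshold

The exponential behavior requires the constant in line 3 to be $1/2$ or nearly so. The proof of the next result is the standard sufficient-decrease argument of direct search [13].

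**Proposition 1.** *Replace the test in line 3 by $|r_l|\le\vartheta\alpha\phi_{l,l}$, where $1/2<\vartheta\le1$. For any symmetric positive-definite $\boldsymbol\Phi$ with condition number $\kappa$, and under A2 alone, each stage has at most $2L\kappa^2/(\vartheta-1/2)$ updates.*

*Proof:* Let $\zeta_{\min}$ and $\zeta_{\max}$ be the extreme eigenvalues of $\boldsymbol\Phi$. Each update lowers $J$ by at least $(\vartheta-1/2)\alpha^2\zeta_{\min}$. The first stage starts with excess cost at most $2L\alpha^2\zeta_{\max}$. A later stage starts with $\|\mathbf r\|_\infty\le2\alpha\zeta_{\max}$, so its excess cost $\frac12\mathbf r^T\boldsymbol\Phi^{-1}\mathbf r$ is at most $2L\alpha^2\zeta_{\max}^2/\zeta_{\min}$. Dividing gives the claim. ∎

The choice $\vartheta=1$ needs no multiplication and at most $4L\kappa^2$ updates per stage. With one extra stage, it ends with the same residual guarantee as Table I, namely $\|\mathbf r\|_\infty\le H2^{-M-1}\max_l\phi_{l,l}$.

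## V. CONSTRUCTION OF LONG ASCENTS

We store a counter in the rows of an array and let one controller operate all the rows. This creates two difficulties.

First, a controller that is coupled to all rows is also influenced by the rows it is not editing. We couple it only to the column sums and keep these in a small box, so that its state can record them.

Second, resetting a digit lowers the value of the counter, whereas $f$ must always increase. We make editing neutral and settle the balance when the editing of a row ends.

### A. Programs

Let $\mathbf u$ be a vector of *data bits*, each having one color. The vector $\boldsymbol\sigma=\boldsymbol\sigma(\mathbf u)$ counts the ones of each color. We write $|\cdot|$ for the sum of the entries of a vector and $\mathbf i_c$ for the unit vector of color $c$. Let $P\ge0$ and $G$ be integer-valued quadratics in $\mathbf u$. We call $\mathbf u$ *legal* if $P(\mathbf u)=0$.

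A *program* has a fixed integer $W$ and finitely many states. Each state $v$ has:

- a count vector $\boldsymbol\sigma_v$ with $|\boldsymbol\sigma_v|\in\{W,W+1\}$;
- a sign $\chi_v$, equal to $+1$ if $|\boldsymbol\sigma_v|=W$ and to $-1$ otherwise;
- an integer $\psi_v$;
- a set $S_v$ of *offered* colors, with a transition to a state $v^c$ for each $c\in S_v$, where $\boldsymbol\sigma_{v^c}=\boldsymbol\sigma_v+\chi_v\mathbf i_c$.

A *configuration* is a pair $(\mathbf u,v)$ with $\mathbf u$ legal and $\boldsymbol\sigma(\mathbf u)=\boldsymbol\sigma_v$. A *move* leads from a configuration $(\mathbf u,v)$ to a configuration $(\mathbf u',v^c)$, where $c\in S_v$ and $\mathbf u'$ differs from $\mathbf u$ in one bit. A *run* is a maximal sequence of moves from a given initial configuration. We require the following condition:

C1: Let $(\mathbf u,v)\to(\mathbf u',v')$ be a move of a run. Let $(\mathbf u'',v)$ be any configuration such that $\mathbf u''$ differs from $\mathbf u'$ in one bit, including $\mathbf u''=\mathbf u$. Then

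$$G(\mathbf u')+\psi_{v'}\ge G(\mathbf u'')+\psi_v+1.$$

### B. Realization of a Program by a Quadratic

**Lemma 1.** *Under C1, there is an integer-valued quadratic $f$, in the data bits and one extra bit per state and per transition, with the following property. From a suitable starting point, every ascent of $f$ simulates a run, using five flips per move.*

*Proof:* Introduce *controller bits* $q_v$ for the states and $y_{v,c}$ for the transitions. Call $y_{v,c}$ *compatible* with $q_v$ and with $q_{v^c}$. All other pairs of distinct controller bits are incompatible. Let $Y$ be the number of controller bits equal to one, and let $Z$ be the sum of the products of the incompatible pairs. Define

$$P_0=P(\mathbf u)+(|\mathbf u|-W)(|\mathbf u|-W-1)+(Y-1)(Y-2)+Z,$$

$$P_1=\sum_{v,c}y_{v,c}\,\chi_v\left(|\boldsymbol\sigma_{v^c}|-|\mathbf u|\right).$$

We have $P_0\ge0$. It vanishes exactly when $\mathbf u$ is legal, $|\mathbf u|\in\{W,W+1\}$, and the controller holds one bit or one compatible pair. In that case, $P_1=1$ if some $y_{v,c}$ is set and $|\mathbf u|\ne|\boldsymbol\sigma_{v^c}|$, and $P_1=0$ otherwise.

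For each state $v$, put $\boldsymbol\xi=\boldsymbol\sigma-\boldsymbol\sigma_v$ and

$$Q_v=\|\boldsymbol\xi\|^2-\chi_v\sum_{c\in S_v}\xi_c,\qquad A_v=5\psi_v+\chi_v\sum_{c\in S_v}(5\psi_{v^c}-5\psi_v-4)\,\xi_c.$$

Both $Q_v-\|\boldsymbol\sigma\|^2$ and $A_v$ are affine in $\mathbf u$. The following two functions are therefore quadratic:

$$P_2=\|\boldsymbol\sigma\|^2+\sum_vq_v\left(Q_v-\|\boldsymbol\sigma\|^2\right)+\sum_{v,c}y_{v,c}\left[\chi_v(\boldsymbol\sigma_{v^c}-\boldsymbol\sigma)^T\mathbf i_c+(q_v+q_{v^c}-1)\|\boldsymbol\sigma_{v^c}\|^2\right],$$

$$F=5G+\sum_vq_vA_v+\sum_{v,c}y_{v,c}\left[5\psi_{v^c}-2+q_v(3-5\psi_{v^c})+q_{v^c}(1-5\psi_{v^c})\right].$$

With $\Lambda=1+\max|P_1|+\max|P_2|$ and $K=1+2\max|F|$, set

$$f=F-K\left(P_2+\Lambda P_1+\Lambda^2P_0\right).\tag{8}$$

Call a point *clean* if $P_0=P_1=P_2=0$. Call it *blocked* if the first nonzero value among $P_0,P_1,P_2$ is positive. At clean points, $f=F$. Every blocked point has a smaller value of $f$ than every clean point.

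Consider a move $(\mathbf u,v)\to(\mathbf u',v')$ of a run, with $v'=v^c$, and let $V=5G(\mathbf u')+5\psi_{v'}$. Substitution shows that the following six points are clean and have the listed values.

| Phase | Data | Controller bits set | $f$ |
|---|---|---|---|
| 0 | $\mathbf u$ | $q_v$ | $5G(\mathbf u)+5\psi_v$ |
| 1 | $\mathbf u'$ | $q_v$ | $V-4$ |
| 2 | $\mathbf u'$ | $q_v,\ y_{v,c}$ | $V-3$ |
| 3 | $\mathbf u'$ | $y_{v,c}$ | $V-2$ |
| 4 | $\mathbf u'$ | $y_{v,c},\ q_{v'}$ | $V-1$ |
| 5 | $\mathbf u'$ | $q_{v'}$ | $V$ |

The values increase by C1, and phase 5 is phase 0 of the next configuration. It remains to show that there are no other improving flips. Neighbors with $P_0>0$ are blocked, so we examine only those with $P_0=0$.

*Phase 0.* A data flip changes $\boldsymbol\sigma$ by $\chi_v\mathbf i_c$ for some color $c$. If $c\in S_v$, it starts a move. Otherwise, $P_2=1$. Setting the bit of a transition out of $v$ gives $P_1=1$. Setting the bit of a transition into $v$ gives a clean point at which $f$ is smaller by one. In particular, the point is a local maximum if no move exists.

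*Phase 1.* A data flip leads to $\boldsymbol\xi=\chi_v(\mathbf i_c-\mathbf i_{c'})$ for some color $c'$. If $c'\ne c$, then $P_2\ge1$. If $c'=c$, the new data vector is one of the $\mathbf u''$ in C1, and $f\le V-5$ there. Setting the bit of a transition into $v$ gives $P_1=1$. Setting $y_{v,c'}$ with $c'\ne c$ gives $P_2=1$. Only the flip to phase 2 improves $f$.

*Phases 2–4.* A data flip gives $P_1=1$. The only controller flips that preserve $P_0=0$ lead to the preceding and following phases.

We start at phase 0 of the initial configuration, and the lemma follows by induction on the moves. ∎

### C. Admissible Tapes

Let $b$ and $R$ be positive even integers. A *word* is a binary $b$-vector with $b/2$ ones. The set $\mathcal W$ of words has at least $2^b/(b+1)$ elements. A *tape* is a list of words $\mathbf t_1,\dots,\mathbf t_R$, called rows.

Let $\boldsymbol\omega=[1,2,\dots,2^{b-1}]^T$. The *default* word $\mathbf o_j$ of row $j$ is the word that minimizes $(-1)^j\boldsymbol\omega^T\mathbf t$. The defaults of even and odd rows are complements of each other. The *value* of a word in row $j$ is

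$$X_j(\mathbf t)=(-1)^j\boldsymbol\omega^T(\mathbf t-\mathbf o_j).$$

Different words have different values, all in $\{0,\dots,2^b-2\}$.

Let $\mathcal B=\{1,\dots,2b\}^b$. Given $\mathbf s^*\in\mathcal B$, call a tape *admissible* if

$$\mathbf s_j:=\mathbf s^*+\sum_{i\ge j}(\mathbf t_i-\mathbf o_i)\in\mathcal B\quad\text{for all }j.$$

**Lemma 2.** *For some $\mathbf s^*$, the number $T_0$ of admissible tapes is at least $\big(2^b/(2b+2)\big)^R$.*

*Proof:* Let $\mathbf A$ be the zero-one matrix indexed by $\mathcal B$ whose $(\mathbf s,\mathbf s')$ entry is one when $\mathbf s'-\mathbf s+\mathbf o_R\in\mathcal W$. It describes the steps allowed in even rows. Since $\mathcal W$ is closed under complementation, $\mathbf A^T$ describes the steps allowed in odd rows.

With $\hat{\mathbf 1}$ the normalized all-ones vector, the average number of admissible tapes over $\mathbf s^*$ is

$$\hat{\mathbf 1}^T(\mathbf A\mathbf A^T)^{R/2}\hat{\mathbf 1}\ge\|\mathbf A^T\hat{\mathbf 1}\|^R\ge(\hat{\mathbf 1}^T\mathbf A\hat{\mathbf 1})^R,$$

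by the Jensen and Cauchy–Schwarz inequalities. Each word changes each coordinate by at most one, so it is allowed at $(2b-1)^b$ or more points of $\mathcal B$. Hence,

$$\hat{\mathbf 1}^T\mathbf A\hat{\mathbf 1}\ge|\mathcal W|\left(1-\tfrac1{2b}\right)^b\ge|\mathcal W|/2.\qquad∎$$

Fix such an $\mathbf s^*$ and order the admissible tapes lexicographically by $(X_R,\dots,X_1)$. A default word has the least value and leaves the running sum unchanged. The first tape therefore consists of defaults.

For the same reason, the successor of a tape is obtained as follows. Find the lowest row $j$ that can take a word of larger value while keeping $\mathbf s_j\in\mathcal B$. Write the least such word there, and reset all lower rows to their defaults.

### D. The Counter

We use three groups of data bits.

- The *tape bits* are the $Rb$ entries of $\mathbf t_1,\dots,\mathbf t_R$. A bit in column $c$ has color $c$.
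- The *head bits* are $a_0,a_1,\dots,a_R$ and $e_1,\dots,e_R$. They use five new colors: one for $a_0$, two for the other $a_j$ according to the parity of $j$, and two for the $e_j$ according to parity.
- The *record bits* are $\rho_{\mathbf s}$ for $\mathbf s\in\mathcal B$. Each has its own color.

The *adjacent* pairs of head bits are $\{a_0,a_1\}$, and, for $j\ge1$, the pairs $\{a_j,e_j\}$, $\{e_j,a_0\}$, and $\{e_j,a_{j+1}\}$ (the last for $j<R$). Let $D_j=|\mathbf t_j|-b/2$. Let $Y'$ be the number of head bits set, and let $Z'$ be the sum of the products of the nonadjacent pairs of head bits. Define

$$P=\sum_jD_j(D_j-e_j)+(Y'-1)(Y'-2)+Z'.$$

Each term is nonnegative. In a legal vector, the head holds one bit or one adjacent pair. Every row is a word, except that row $j$ may have one extra one when $e_j=1$.

Let $\mu_j=2^{b(j-1)}$. Choose a quadratic $E$ in the head bits with the following values:

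- $E=1$ when the set bits are $\{a_0\}$ or $\{a_0,a_1\}$;
- $E=\mu_j$ when they are $\{a_j\}$, $\{e_j\}$, or an adjacent pair containing $e_j$, for $j\ge1$.

This is possible because each bit and each pair has its own coefficient. We take all remaining coefficients to be zero. Finally, let

$$\mathbf s=\mathbf s^*+\sum_j(\mathbf t_j-\mathbf o_j),\qquad \bar{\mathbf s}=\sum_{\mathbf s'\in\mathcal B}\rho_{\mathbf s'}\,\mathbf s',$$

$$g=E+\sum_j\mu_j\left[X_j(\mathbf t_j)+(-1)^je_j\,\boldsymbol\omega^T(\bar{\mathbf s}-\mathbf s)\right].\tag{9}$$

The program has $W=Rb/2+2$ and works in *passes*. At the start of a pass on row $j$, the following hold:

- the tape is admissible and the rows below $j$ are defaults, so that $\mathbf s=\mathbf s_j$;
- exactly one record bit is set;
- the head is $\{a_0\}$ if $j=1$, and $\{a_j\}$ otherwise.

Initially, the tape consists of defaults, the head is $\{a_0\}$, and $\bar{\mathbf s}=\mathbf s^*$. In the steps below, setting or clearing a bit means offering its color.

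1. If the head is $\{a_0\}$, set $a_1$ and clear $a_0$.
2. If $\bar{\mathbf s}\ne\mathbf s$, set $\rho_{\mathbf s}$ and clear the old record bit.
3. Set $e_j$ and clear $a_j$.
4. Repeat $b/2$ times: offer all column colors not yet used in this step, and clear whichever bit becomes set. This reveals all the zeros of the word $\mathbf t$ in row $j$.
5. Look for the least-valued word $\mathbf t'$ with $X_j(\mathbf t')>X_j(\mathbf t)$ and $\mathbf s-\mathbf t+\mathbf t'\in\mathcal B$. If it exists, the pass is a *success*. Otherwise, it is a *carry* and $\mathbf t'=\mathbf o_j$. Change $\mathbf t$ into $\mathbf t'$ by alternately setting the first missing bit and clearing the first surplus bit.
6. Set $a_0$ after a success, or $a_{j+1}$ after a carry. Then clear $e_j$.

Legality makes the offered color determine the bit. Indeed, only row $j$ can change while the head is $\{e_j\}$. The two bits of an adjacent pair have different colors. The neighbors of any head bit other than $a_0$ also have different colors, and $a_1$ is the only neighbor of $a_0$ with its color.

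The listed properties hold again at the start of the next pass. Each success completes the step to the next admissible tape. A run stops only at a carry from row $R$, where $a_{R+1}$ does not exist. Consequently, every run visits all $T_0$ admissible tapes.

The program needs only the parity of $j$. Its state consists of the head color, $\mathbf s$, and $\bar{\mathbf s}$ at the start of the pass, together with the list of colors flipped so far in the pass. These determine $\boldsymbol\sigma_v$ and the next offer. We keep only the states and transitions that occur in some run.

A pass has at most $\ell=2b+8$ moves and branches only in step 4. There are thus at most $3(2b)^{2b}b^{b/2}\ell$ states, each with at most $b$ transitions. For large $b$, the controller and the record together need at most $b^{3b}$ bits, regardless of $R$.

### E. Verification of C1

Every move of a pass except the last leaves $g$ unchanged:

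- In steps 1 and 2, $E$ is constant and all $e_i$ are zero.
- In step 3, $E=\mu_j$ and $\bar{\mathbf s}=\mathbf s$.
- In steps 4 and 5, $e_j=1$, so the two terms in the $j$th bracket of (9) change by opposite amounts.
- The first move of step 6 keeps $E=\mu_j$.

Let $\Delta=X_j(\mathbf t')-X_j(\mathbf t)$. Just before the last move, $(-1)^j\boldsymbol\omega^T(\bar{\mathbf s}-\mathbf s)=-\Delta$. After a success, $\Delta\ge1$, and clearing $e_j$ raises $g$ by

$$\mu_j\Delta+1-\mu_j\ge1.\tag{10}$$

After a carry, $\Delta\ge2-2^b$, and clearing $e_j$ raises $g$ by

$$\mu_j\Delta+\mu_{j+1}-\mu_j=\mu_j(\Delta+2^b-1)\ge1.$$

A vector $\mathbf u''$ in C1 arises by reversing the last move on a bit of the same color. By the observations on legality above, $\mathbf u''=\mathbf u$ in all cases but one. After the last move of a success, the head is $\{a_0\}$, and $\mathbf u''$ may set any $e_i$ with $i\equiv j\pmod 2$. In that case, as in (10),

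$$g(\mathbf u')-g(\mathbf u'')=\mu_i\Delta+1-\mu_i\ge1.$$

Take $G=\ell g$, and let $\psi_v\in\{0,\dots,\ell-1\}$ be the number of moves already made in the current pass. Before the last move, $G$ is constant and $\psi$ increases by one per move. At the last move, $G(\mathbf u')-G(\mathbf u'')\ge\ell$, while $\psi$ falls by at most $\ell-1$. This proves C1.

### F. Proof of Theorem 2

Given a large $k$, let $b$ be the largest even integer with $b^{3b}\le\sqrt k$. Then $b=\Theta(\log k/\log\log k)$. Let $R$ be the largest even integer with

$$R(b+2)+1+\sqrt k\le k.$$

The function (8) has at most $k$ variables. Complement variables so that the starting point is $\mathbf 0$, and append any missing variables with linear coefficient $-1$.

By Lemmas 1 and 2, every ascent has at least $5(T_0-1)\ge T_0$ flips, and

$$\log_2T_0\ge R\big(b-\log_2(2b+2)\big)=k-O\!\left(\frac{k(\log\log k)^2}{\log k}\right).$$

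We take $T(k)=T_0$.

On the whole cube, $P_0$, $P_1$, and $P_2$ are bounded in magnitude by $k^{O(1)}$, and $F$ by $2^{Rb}k^{O(1)}$. Hence, $|f|\le2^{Rb}k^{O(1)}$. Since $Rb\le k-2R$ and $R/\sqrt k\to\infty$, we have $|f|\le2^{k-\sqrt k}$ for large $k$. ∎

## VI. PERFORMANCE ANALYSIS

DCD-RTLS carries its residuals from one sample to the next, so its updates accumulate over time. The next result shows that this does not avoid the lower bound.

**Theorem 3.** *Let $0<\varepsilon<1/2$ and let $L$ be sufficiently large in terms of $\varepsilon$. Fix any $0<\lambda\le1$, positive $\gamma,\delta,H$, and positive integers $M,N$. There are a system $\mathbf h$ and $L$ noiseless samples with the following property. Whatever samples with entries in $[-1,1]$ follow, for*

$$L\le n<L+\lfloor T(L)/N\rfloor,$$

*the condition number of $\boldsymbol\Phi_n$ is at most $1+\varepsilon$, and, for every $l$,*

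$$|w_{l,n}-h_l|\le\varepsilon|h_l|\quad\text{for exact RTLS},$$

$$|w_{l,n}-h_l|\ge(1-\varepsilon)|h_l|>0\quad\text{for DCD-RTLS}.$$

*Proof:* Let $(\boldsymbol\Phi,\mathbf p)$ be the system (6) with $k=L$, with $\mathbf p$ rescaled to the given $H$, and let $\mathbf h=\boldsymbol\Phi^{-1}\mathbf p$. Choose an orthonormal basis $\mathbf v_1,\dots,\mathbf v_L$ with $\mathbf v_L$ parallel to $\boldsymbol\Phi^{1/2}\mathbf h$. For a large $\Gamma$, use the samples

$$\tilde{\mathbf x}_n=(\Gamma\lambda^{n-L})^{1/2}\,\boldsymbol\Phi^{1/2}\mathbf v_n,\qquad \tilde y_n=\tilde{\mathbf x}_n^T\mathbf h,\qquad n\le L.$$

The outputs vanish for $n<L$, so both algorithms keep $\mathbf w_n=\mathbf m_{1,n}=\mathbf m_{2,n}=\mathbf 0$ until time $L$. On the finite time interval of the theorem,

$$(\Gamma\lambda^{n-L})^{-1}(\boldsymbol\Phi_n,\mathbf z_n,\tau_n)\to(\boldsymbol\Phi,\mathbf p,\mathbf h^T\mathbf p)\quad\text{as }\Gamma\to\infty,\tag{11}$$

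uniformly over the later samples. The condition number of $\boldsymbol\Phi$ is at most $(1+\nu)/(1-\nu)<1+\varepsilon$, which gives the first claim.

For exact RTLS, (11) gives $\mathbf m_{1,n}\to\mathbf h$ and $(\tau_n-\mathbf z_n^T\mathbf m_{1,n})\boldsymbol\Phi_n^{-1}\to\mathbf 0$. By induction on $n$, the denominator in (1) tends to $\gamma$ or $\gamma+\|\mathbf h\|^2$, and $\mathbf w_n\to\mathbf h$.

For DCD-RTLS, suppose inductively that $\mathbf m_{2,n-1}=\mathbf 0$ and $\mathbf w_{n-1}=\mathbf m_{1,n-1}\in\{0,H/2\}^L$. For large $\Gamma$, every diagonal entry of $\boldsymbol\Phi_n$ exceeds $2^M$. The second system in (2) then receives no update. Thus, $\mathbf m_{2,n}=\mathbf 0$ and $\mathbf w_n=\mathbf m_{1,n}$.

Consider the first system. In (7), improving coordinates have $|r_l|\ge\frac12+2^{-L}$, while all others have $|r_l|\le\frac12$. Therefore, by (11), for large $\Gamma$ the solver makes an improving flip at every vertex that is not a local maximum of $f$. It follows that $2\mathbf m_{1,n}/H$ advances along an ascent by $N$ flips per sample. That ascent has at least $T(L)$ flips, so the induction covers the stated interval, and (4) completes the proof. ∎

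The data of Theorem 3 form a strong burst that dominates the later samples, and they are not shift-structured. The solver thus faces an almost constant and almost perfectly conditioned system throughout the interval.

## VII. NUMERICAL EXAMPLE

The construction of Section V is asymptotic, and we report no simulations. Its use through (6) can be checked by hand on a small function. Take

$$f=d_1-d_2-d_3+2d_1d_2-4d_1d_3+6d_2d_3.$$

With $H=2$ and the scale factor $2^{-7}$, we obtain

$$\boldsymbol\Phi=\frac1{128}\begin{bmatrix}128&-2&4\\-2&128&-6\\4&-6&128\end{bmatrix},\qquad \mathbf p=\frac1{128}\begin{bmatrix}65\\63\\63\end{bmatrix}.$$

The first stage continues while an entry of $128\mathbf r$ exceeds 64 in magnitude.

| Updates | $\mathbf d^T$ | $128\,\mathbf r^T$ | $f$ |
|---|---|---|---|
| 0 | $(0,0,0)$ | $(65,63,63)$ | 0 |
| 1 | $(1,0,0)$ | $(-63,65,59)$ | 1 |
| 2 | $(1,1,0)$ | $(-61,-63,65)$ | 2 |
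| 3 | $(1,1,1)$ | $(-65,-57,-63)$ | 3 |
| 4 | $(0,1,1)$ | $(63,-59,-59)$ | 4 |

Each update nearly reverses one residual entry. The first three also push another entry just over the threshold. The iterate moves around the solution, which lies near $(1/2,1/2,1/2)$, without getting appreciably closer.

## VIII. CONCLUSION

We determined the exponent of the worst-case number of DCD updates on systems close to the identity. For order $L$ and $B$-bit coefficients, one bit of the solution can require $2^{k-o(k)}$ updates and never requires more than $14L2^k$, where $k=\min\{L,B\}$. The proof also showed that two is the optimal base for the length of ascents of quadratic functions of binary variables, even when every ascent from the starting point must be long. No subexponential budget guarantees the accuracy assumption of DCD-RTLS on all well-conditioned data. Doubling the threshold of the solver gives a bound per bit that is linear in $L$ for a fixed condition number. Our hard instances are finely tuned, and the worst case for shift-structured input remains open.
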